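# Necessity of Completeness for Two Sample Unconditional Quantile Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inoue, Li and Xu (2021) identify unconditional quantile effects (UQE) from two unlinked samples by first recovering an entire conditional probability function under a completeness condition. Since a UQE is a single number, one may hope that less is needed. We ask when this is so, requiring identification to survive small changes in the distribution of the instruments. The answer depends on the policy. Without included covariates, a marginal distributional shift can be identified by a binary instrument. A single marginal quantile shift, toward any smooth target, instead forces completeness when the target covariate is minimal sufficient, apart from one explicit exception. With informative included covariates, both shifts force completeness. For policies given by fixed rules, such as location and scale shifts, any four nondegenerate rules force completeness, and three need not.

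**Keywords:** Completeness, counterfactual policy effect, data combination, unconditional quantile effect.

## 1 Introduction

When an outcome and a policy variable are recorded in different surveys, an excluded instrument observed in both can link them. Inoue, Li and Xu (2021), henceforth ILX, use this link to identify the *unconditional quantile effect* (UQE) of a small change in the policy variable. Their argument first recovers the conditional probability $\Lambda$ that the outcome lies below a given quantile, and then averages its derivative. The first step needs a completeness condition. That condition fails when a continuous covariate has an instrument with finitely many values, and it is not testable in general (Canay, Santos and Shaikh, 2013).

Take a researcher who observes earnings in one survey and work experience in another. She wants the effect on median earnings of moving the distribution of experience slightly toward one given target. She has no interest in $\Lambda$ itself. Is there a condition on the first stage, weaker than completeness, that would serve her? Any such condition, like completeness, would keep holding if the instruments were slightly reweighted. We therefore call an effect *robustly identified* if it is identified under all such reweightings, and ask what this property implies.

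Our first contribution concerns the two policies of ILX, the *marginal distributional shift* (MDS) and the *marginal quantile shift* (MQS). In a given population each can be rewritten as the other, yet their requirements are very different. Without included covariates, an MDS toward a suitable target needs no completeness. An MQS does, whatever the target, provided that distinct values of the covariate carry distinct information about the instrument. The only exception is a one-dimensional one involving a mean-preserving instrument. Once there are informative included covariates, the MDS needs completeness too.

Our second contribution concerns policies given by a fixed rule $x\mapsto x+t\gamma(x)$. If four nondegenerate rules are robustly identified, then so is $\Lambda$, and with it every policy. For instance, $\gamma=1,x,x^2,x^3$ suffice. The number four is sharp: we construct an incomplete first stage whose robustly identified analytic rules are exactly the quadratic polynomials.

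The policy parameters come from Firpo, Fortin and Lemieux (2009) and Rothe (2012), and fixed rules from Martínez-Iriarte, Montes-Rojas and Sun (2022). The closest identification results concern nonparametric instrumental regression, where completeness was introduced by Newey and Powell (2003). Severini and Tripathi (2006) show that a linear functional is identified exactly when it annihilates the null space of the conditional expectation operator. Santos (2011), Severini and Tripathi (2012), Babii and Florens (2017) and Bennett et al. (2022) study estimation when the function itself is not identified. García Meixide and van der Laan (2025) study the treatment interventions that can be produced by intervening on an instrument. Our Lemma 1(a) is the Severini–Tripathi criterion, and Theorem 2(a) follows directly from it. This literature shows that particular functionals escape completeness. We prove converses, which to our knowledge are new.

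The proofs rest on the observation that robustly identified directions are closed under the Lie bracket of vector fields. The bound of three on the dimension of a finite-dimensional Lie algebra of analytic vector fields on the line is due to Lie (1880). The Wronskian identity (A.1), and the idea of passing from a Lie algebra to its algebra of multipliers, are taken from Razmyslov (1994). We claim no novelty for these tools.

Section 2 gives the model, Section 3 the results, and Section 4 some open questions. Proofs are in the Appendix.

## 2 Setup

The study sample records $(Y,Z)$ and the auxiliary sample records $(X,Z)$, where $Z=(Z_1,Z_2)$ consists of included covariates and excluded instruments. As in Assumption 1 of ILX, the two populations share the law of $X$ given $Z$, and the auxiliary sample covers the support of $Z$. The data thus reveal $F_Z$, $F_{Y|Z}$ and $F_{X|Z}$ in the study population, to which all expectations refer. The outcome is
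$$Y=g(X,Z_1,\epsilon),\qquad X\in[0,1],$$
and $q_\tau$ is its $\tau$-quantile. To allow small shifts, $g$ is defined for $x\in[-1,2]$. Let
$$K(y|x,z_1):=\mathbb P(g(x,z_1,\epsilon)\le y\mid Z_1=z_1).$$

Let $\mathcal F$ be the class of measurable functions $\nu(x,z_1)$ that are infinitely differentiable in $x$, with $\nu$ and each of its $x$-derivatives bounded. We write $C^\infty$ for $C^\infty[0,1]$, and extend its elements smoothly to $[-1,2]$ when needed.

**Assumption 1 (Model)**

(a) $\epsilon$ is independent of $(X,Z_2)$ given $Z_1$.

(b) $X$ has a bounded density $f_{X|Z}$ given $Z$, and $f_{X|Z_1}>0$ on $[0,1]$.

(c) For $y$ in an open interval $J\ni q_\tau$, $K(y|\cdot,\cdot)\in\mathcal F$. On $J$, $K$ has a density in $y$ that is continuous in $(y,x)$, bounded, and bounded away from zero.

Part (a) combines Assumptions 2 and 4(a)(i) of ILX. With $\Lambda:=K(q_\tau|\cdot,\cdot)$, it gives their moment equation
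$$\mathbb P(Y\le q_\tau\mid Z)=\mathbb E[\Lambda(X,Z_1)\mid Z].\tag{1}$$
Define
$$N:=\{\nu\in\mathcal F:\ \mathbb E[\nu(X,Z_1)\mid Z]=0\}.$$
We call the first stage *complete* if every $\nu\in N$ vanishes almost surely. This says that (1) has a unique solution in $\mathcal F$, which is Assumption 3 of ILX for smooth $\Lambda$.

Let $F$ and $f$ be the marginal distribution function and density of $X$. Policies directed at a target distribution $G$ need some further smoothness.

**Assumption 2** $f_{X|Z}(x|z)$ is infinitely differentiable in $x\in[0,1]$, and each derivative is bounded in $(x,z)$. The distribution $G$ on $[0,1]$ has a strictly positive density in $C^\infty$.

## 3 Identification

### 3.1 Parameter of Interest

A policy with direction $\gamma\in C^\infty$ replaces $X$ by $X+t\gamma(X)+o(t)$, with remainder uniform in $X$. Its UQE is the derivative at $t=0$ of the $\tau$-quantile of the resulting outcome. As in ILX,
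$$UQE=-\frac{\mathbb E[\gamma(X)\Lambda_x(X,Z_1)]}{f_Y(q_\tau)}.\tag{2}$$

Let $\mathcal B$ be the space of bounded functions $b(Z)$ with mean zero, under the supremum norm. For $\|b\|<1$, *population $b$* is obtained by reweighting $Z$ by $1+b(Z)$, leaving the law of $(X,\epsilon)$ given $Z$ unchanged. Put
$$r_b(x):=\mathbb E[b(Z)\mid X=x],\qquad \Delta_b(x):=\int_0^x r_bf .$$
In population $b$, $X$ has distribution function $F_b=F+\Delta_b$ and density $f_b=f(1+r_b)$. The space $N$ is the same in all these populations. We consider three types of policy, with directions as follows.

- MDS toward $G$: $\gamma_b=(F_b-G)/f_b$.
- MQS toward $G$: $\gamma_b(x)=G^{-1}(F_b(x))-x$.
- Fixed rule: $\gamma_b=\gamma$ for all $b$. The marginal location shift is $\gamma=1$.

**Definition 1 (Robust Identification)** An effect is *identified* in a population if it takes the same value under all structures that satisfy Assumption 1 there and generate the same $F_Z$, $F_{Y|Z}$ and $F_{X|Z}$. A policy is *robustly identified* if, for some $\delta>0$, its UQE is identified in every population with $\|b\|<\delta$.

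Write $[\alpha,\beta]:=\alpha\beta'-\alpha'\beta$. We call a linear subspace of $C^\infty$ a *Lie algebra* if it is closed under this bracket.

**Lemma 1** *Suppose that Assumption 1 holds.*

*(a) For all small $b$, the UQE is identified in population $b$ if and only if*
$$\mathbb E[(1+b(Z))\gamma_b(X)\nu_x(X,Z_1)]=0\quad\text{for all }\nu\in N.\tag{3}$$

*(b) The set of robustly identified fixed rules is $\mathfrak g:=\{\gamma\in C^\infty:\gamma\nu_x\in N\text{ for all }\nu\in N\}$, and it is a Lie algebra.*

**Remark 1** Some robustness is needed for any converse. For small $b$, the direction $-\Delta_b/f$ satisfies (3) in the actual population whatever the first stage, because it mimics a reweighting of $Z$. There it is both an MDS and an MQS, for suitable targets. Definition 1 asks whether identification survives when the target is held fixed and the population moves.

**Remark 2** Robust identification in a class larger than $\mathcal F$ implies robust identification in $\mathcal F$. Our conclusions about $N$ therefore remain necessary conditions when $\Lambda$ is allowed to be less smooth.

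### 3.2 Identification without Included Covariates

In this subsection $Z_1$ is absent. Let $\mu_G$ be the mean of $G$.

**Assumption 3** There is a Lebesgue null set $S_0$ such that, for any distinct $x,x'\in[0,1]\setminus S_0$, we have $r_b(x)\ne r_b(x')$ for some $b\in\mathcal B$.

Assumption 3 says that $X$ is minimal sufficient for $Z$. It holds, for example, if $Z$ is binary and $\mathbb P(Z=1\mid X=x)$ is strictly monotone. It is implied by bounded completeness (Bahadur, 1957), but is far weaker.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that $Z_1$ is absent.*

*(a) The MDS toward $G$ is robustly identified if and only if $\int\nu\,dG=0$ for all $\nu\in N$. This holds whenever $G$ is a reweighting $F_b$ of the first stage.*

*(b) Suppose also that Assumption 3 holds. The MQS toward $G$ is robustly identified if and only if either the first stage is complete or $N=\operatorname{span}\{x-\mu_G\}$.*

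The second alternative in (b) requires $\mathbb E[X\mid Z]=\mu_G$. Hence, if the instrument moves the mean of $X$, robust identification of one MQS effect is equivalent to identification of $\Lambda$.

The theorem can be applied with any nearby population as the base. So when both alternatives fail, the MQS effect is unidentified on an open dense set of nearby populations.

**Example 1 (Cosine First Stage)** Let $Z$ be uniform on $[0,1]$ and, for a set $\mathcal K$ of positive integers, let
$$f_{X|Z}(x|z)=1+\sum_{k\in\mathcal K}3^{-k}\cos(k\pi x)\cos(k\pi z).$$
Suppose that $\mathcal K$ omits only one integer $m\ge2$. Then Assumption 3 holds and $N=\operatorname{span}\{\cos m\pi x\}$. The MDS is robustly identified for every target with $\int\cos(m\pi x)\,dG=0$. The MQS is robustly identified for no target.

If instead $\mathcal K$ consists of the even integers, then $N$ consists of the functions that are odd about $1/2$, and (3) holds for the MQS toward every symmetric target. Thus Assumption 3 cannot be dropped.

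### 3.3 Identification of Fixed Rules

We now allow any $Z_1$, and use only Assumption 1.

**Definition 2** A quadruple $\Gamma=(\gamma_1,\dots,\gamma_4)$ in $C^\infty$ is *nondegenerate* if its Wronskian is nonzero almost everywhere and, outside a null set, the vectors $\Gamma(x)$ and $\Gamma(x')$ are linearly independent whenever $x\ne x'$.

Any four linearly independent analytic functions that include $1$ and $x$ are nondegenerate. The second requirement excludes symmetries such as the one in Example 1, under which all odd rules belong to $\mathfrak g$.

**Theorem 3** *(a) Under Assumption 1, if the four rules of a nondegenerate quadruple are robustly identified, then the first stage is complete.*

*(b) There is an incomplete first stage, with $Z_1$ absent, $Z$ countably supported, and $f_{X|Z}$ bounded and bounded away from zero, for which an analytic rule is robustly identified if and only if it is a polynomial of degree at most two.*

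In particular, once location and scale shifts are robustly identified, the space of robustly identified analytic rules has dimension two or three, or else contains every analytic rule.

**Remark 3** The example in (b) is necessarily irregular. Suppose that $Z_1$ is absent, $1,x\in\mathfrak g$, and $\nu\in N$ is analytic on $[0,1]$. For $x_0\in[0,1]$, the analytic function
$$t\mapsto\mathbb E[\nu(x_0+e^{-t}(X-x_0))\mid Z]$$
has all derivatives zero at $t=0$, by Lemma 1(b). Letting $t\to\infty$ gives $\nu(x_0)=0$. So location and scale already rule out analytic null functions.

### 3.4 Identification with Included Covariates

Included covariates remove the advantage of the MDS.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold.*

*(a) Suppose that, for some $b\in\mathcal B$ depending on $Z_1$ alone, $r_b$ is one-to-one and $\Delta_b\ne(F-G)r_b$ almost everywhere. Then the MDS toward $G$ is robustly identified if and only if the first stage is complete.*

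*(b) The MQS toward $G$ is robustly identified if and only if the first stage is complete, under either of the following conditions.*

- *(i) $Z_1$ has no atoms, and some quadruple $(\Delta_{b_1},\dots,\Delta_{b_4})$ is nondegenerate.*
- *(ii) $Z_1$ is discrete, and for each cell $\{Z_1=c\}$ there is a nondegenerate quadruple $(\Delta_{b_1},\dots,\Delta_{b_4})$ with every $b_i$ vanishing outside the cell and $\Delta_{b_1}\ge0$.*

One binary covariate with $\mathbb P(Z_1=1\mid X=x)$ strictly monotone supplies a one-to-one $r_b$ in (a). The other condition in (a) is then automatic if $f$, $r_b$ and $G$ are analytic, since $\Delta_b\neq0$ at the zero of $r_b$.

The instrument in the application of ILX, years of potential experience, takes finitely many values. Wherever Theorem 4 applies to such a design, robust identification of either effect has to come from restrictions on $\Lambda$, such as their logit or probit form.

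## 4 Concluding Remarks

For the policies studied by ILX, completeness is close to being necessary as well as sufficient. The main exception is an MDS without included covariates, whose effect is linear in the distribution of $Z$. For fixed rules, an incomplete instrument can robustly identify three policies but not four nondegenerate ones.

We leave two questions open. The first stage in Theorem 3(b) is not shown to be smooth in $x$, and we do not know whether three rules force completeness under Assumption 2. Also, our arguments use a scalar target covariate. In higher dimensions there are many more Lie algebras of vector fields, and the answer may differ.

# Appendix

## A Proofs of Lemmas and Theorems in Section 3

We use one fact repeatedly. If $\nu\in N$ and $\nu_x=0$ almost surely, then $\nu$ is a function of $Z_1$ alone by Assumption 1(b), and so $\nu=\mathbb E[\nu|Z]=0$. Conversely, completeness implies (3) for every policy.

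*Proof of Lemma 1:* For small $b$, the $\tau$-quantile $q$ of population $b$ lies in $J$. Let $X_t$ be the shifted covariate. The counterfactual outcome has distribution function $H_t(y)=\mathbb E[(1+b)K(y|X_t,Z_1)]$, and
$$H_t(q)=\tau+t\,\mathbb E[(1+b)\gamma_b(X)K_x(q|X,Z_1)]+o(t).$$
As $(t,y)\to(0,q)$, the density of $H_t$ at $y$ tends to the density of $Y$ at $q$, which is positive. This gives (2) in population $b$.

Two structures generating the same data share $q$ and this density. By (1), their functions $\Lambda$ differ by an element of $N$. So (3) is sufficient.

Conversely, let $\nu\in N$, and take $\psi\in C_c^\infty(J)$ with $\psi(q)=1$. For small $s$, $\widetilde K:=K+s\psi(y)\nu(x,z_1)$ is a conditional distribution function satisfying Assumption 1(c). It is generated by $\widetilde g(x,z_1,\epsilon)=\widetilde K^{-1}(\epsilon|x,z_1)$, with $\epsilon$ uniform and independent of $(X,Z)$. This structure gives the same data. Its UQE differs by a nonzero multiple of the left side of (3). This proves (a).

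The weights $1+b$ with $\|b\|<\delta$ span all bounded functions of $Z$, which gives the description of $\mathfrak g$. Finally,
$$[\alpha,\beta]\nu_x=\alpha(\beta\nu_x)_x-\beta(\alpha\nu_x)_x,$$
so $\mathfrak g$ is a Lie algebra. ∎

**Lemma A.1** *Let $\mathcal A$ be an algebra of continuous functions on $[0,1]$ containing the constants, $O$ a Borel set, and $S$ a null set. Suppose that $\mathcal A$ separates each $x\in O\setminus S$ from each other point of $[0,1]\setminus S$. If $h\in L^1$ and $\int ah=0$ for all $a\in\mathcal A$, then $h=0$ almost everywhere on $O$.*

*Proof of Lemma A.1:* Take disjoint compact sets $T_1\subset O\setminus S$ and $T_2\subset[0,1]\setminus S$. Identify the points of $[0,1]$ that $\mathcal A$ does not separate. The quotient is compact Hausdorff, and $T_1,T_2$ have disjoint images in it. By Urysohn's lemma and the Stone–Weierstrass theorem, the uniform closure of $\mathcal A$ contains a function with values in $[0,1]$ that equals one on $T_1$ and zero on $T_2$. Letting $T_2$ exhaust the complement of $T_1$ in measure gives $\int_{T_1}h=0$. Inner regularity completes the proof. ∎

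**Lemma A.2** *Let $\mathfrak s$ be a Lie algebra, and let $\mathcal A:=\{a\in C^\infty:a\mathfrak s\subset\mathfrak s\}$ be its algebra of multipliers.*

*(a) If $a\in\mathcal A$ and $\beta\in\mathfrak s$, then $\beta a'\in\mathcal A$.*

*(b) If $\mathfrak s$ contains a nondegenerate quadruple, and $h\in L^1$ satisfies $\int\beta h=0$ for all $\beta\in\mathfrak s$, then $h=0$ almost everywhere.*

*Proof of Lemma A.2:* Part (a) follows from $\beta a'\alpha=[\beta,a\alpha]-a[\beta,\alpha]$.

For (b), take any triple $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ in $\mathfrak s$, with Wronskian $W=\det(\alpha,\alpha',\alpha'')$. The components of the cross product $\kappa=\alpha\times\alpha'$ are brackets, so they lie in $\mathfrak s$. We have $\alpha\cdot\kappa=\alpha'\cdot\kappa=0$, $\alpha'\cdot\kappa'=-W$ and $\alpha\cdot\kappa''=W$. Therefore
$$\sum_{i=1}^3[\alpha_i,[\kappa_i,\beta]]=(\alpha\cdot\kappa)\beta''-(\alpha'\cdot\kappa)\beta'+(\alpha'\cdot\kappa'-\alpha\cdot\kappa'')\beta=-2W\beta,\tag{A.1}$$
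and $W\in\mathcal A$.

Let $\Gamma$ be the quadruple, $W_4$ its Wronskian, and $w=(w_1,\dots,w_4)$ the cofactors of the last row of its Wronskian matrix. By (A.1), each $w_i\in\mathcal A$. Since $w\cdot\Gamma''=0$ and $w\cdot\Gamma'''=W_4$, we have $w'\cdot\Gamma''=-W_4$. Hence $w'\ne0$ almost everywhere.

By (a), the matrix $w'(x)\Gamma(x)^\top$ has entries in $\mathcal A$. It is nonzero almost everywhere, and it then determines the line spanned by $\Gamma(x)$. So $\mathcal A$ separates points outside a null set. Since $\int a\gamma_jh=0$ for all $a\in\mathcal A$, Lemma A.1 gives $\gamma_jh=0$ almost everywhere for each $j$. As $\Gamma\ne0$ almost everywhere, $h=0$. ∎

*Proof of Theorem 2:* Note that $\Delta_b(0)=\Delta_b(1)=0$, so $\mathbb E[b(Z)\nu(X)]=-\int\nu'\Delta_b$. Consequently
$$M:=\{\nu':\nu\in N\}=\Big\{u\in C^\infty:\int u\Delta_b=0\text{ for all }b\in\mathcal B\Big\}.$$

For the MDS, the left side of (3) is
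$$\int\nu'(F_b-G)=\int\nu\,dG-\int\nu\,dF_b=\int\nu\,dG.$$
This proves (a).

For the MQS, if $N=\operatorname{span}\{x-\mu_G\}$ then (3) holds, because $\int\gamma_bf_b=\mu_G-\int x\,dF_b=0$. It remains to prove necessity. Suppose that
$$\int u\gamma_bf_b=0\qquad\text{for all }u\in M,\ \|b\|<\delta.\tag{A.2}$$
Let $Q:=G^{-1}$, $\rho_b:=Q'\circ F_b>0$ and $\rho:=\rho_0$. Then $\gamma_b$ vanishes at both endpoints and $\rho_bf_b=1+\gamma_b'$. Define
$$\mathcal D:=\Big\{\xi\in C^\infty:\xi(0)=\xi(1)=0,\ \int u\xi=0\text{ for all }u\in M\Big\},$$
$$\mathfrak s:=\{\beta\in C^\infty:\beta(0)=\beta(1)=0,\ \beta u'\in M\text{ for all }u\in M\}.$$
As in Lemma 1(b), $\mathfrak s$ is a Lie algebra. Let $\mathcal A$ be its algebra of multipliers.

*Step 1: Constructing multipliers.* We claim that, for $\|b\|<\delta$, $\beta\in\mathfrak s$ and $\xi\in\mathcal D$,
$$\gamma_bf_b\in\mathcal D,\qquad(\beta\xi)'\in\mathcal D,\qquad\gamma_b\in\mathfrak s,\qquad\rho_b\xi\in\mathfrak s.\tag{A.3}$$
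The first claim is (A.2), and the second follows by integration by parts.

Differentiate (A.2) in a direction $b_1\in\mathcal B$, writing $\Delta_i$ for $\Delta_{b_i}$:
$$0=\int u(\rho_bf_b\Delta_1+\gamma_b\Delta_1')=\int u\Delta_1+\int u(\gamma_b\Delta_1)'=-\int\gamma_bu'\Delta_1 .$$
Thus $\gamma_bu'\in M$, which is the third claim.

Differentiating again, in a direction $b_2$, gives $\int\rho_b\Delta_2u'\Delta_1=0$. So $\rho_b\Delta_2u'\in M$, and hence $\int\rho_b\Delta_2u'\xi=0$. Since $b_2$ is arbitrary, $\rho_b\xi u'\in M$, which is the fourth claim.

By (A.3), $\mathfrak s$ contains $\rho_b(\beta\xi)'+[\beta,\rho_b\xi]=\beta(2\rho_b\xi'+\rho_b'\xi)$. Therefore
$$2\rho_b\xi'+\rho_b'\xi\in\mathcal A\qquad\text{for all }\xi\in\mathcal D,\ \|b\|<\delta.\tag{A.4}$$

*Step 2: Separation.* Let $O$ be the open set of $x\in(0,1)$ at which some $\Delta_b$ is nonzero and some $a\in\mathcal A$ has nonzero derivative. Take $x\in O\setminus S_0$ and $x'\notin S_0$, and suppose that $\mathcal A$ does not separate them.

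Choose $a\in\mathcal A$ with $a'(x)\ne0$. By Lemma A.2(a), $\beta(x)a'(x)=\beta(x')a'(x')$ for all $\beta\in\mathfrak s$. Apply this to $\gamma_b$ and to $\rho\gamma_bf_b$, both of which lie in $\mathfrak s$ by (A.3). Whenever $\gamma_b(x)\neq0$, we obtain
$$\rho(x)f_b(x)=\rho(x')f_b(x').$$
The condition $\gamma_b(x)=0$ means $\Delta_b(x)=G(x)-F(x)$, which confines $b$ to a hyperplane. By continuity, the display holds for all $\|b\|<\delta$. Dividing by its value at $b=0$ gives $r_b(x)=r_b(x')$ for all $b$. Hence $x=x'$ by Assumption 3.

*Step 3: $O$ is dense.* Suppose that an open interval $I$ does not meet $O$. By Assumption 3, some $r=r_b$ is nonconstant on $I$. Shrink $I$ so that neither $r'$ nor $\Delta=\Delta_b$ vanishes on it. Then every $a\in\mathcal A$ is constant on $I$.

For small $t$, write $\gamma_t,\rho_t,f_t$ for the objects of population $tb$. By (A.4), $2\rho_t\xi'+\rho_t'\xi$ is constant on $I$ for each $\xi\in\mathcal D$. Solving this equation,
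$$\mathcal D|_I\subset\operatorname{span}\{\rho_t^{-1/2},\ \rho_t^{-1/2}y_t\},\qquad y_t'=\rho_t^{-1/2}.\tag{A.5}$$
Since $\Delta\in\mathcal D$, the space $\mathcal D|_I$ has dimension one or two. All equalities in the rest of this step are on $I$.

Suppose first that $\mathcal D|_I=\operatorname{span}\{\Delta\}$. By (A.3), $\gamma_tf_t=k_t\Delta$ for constants $k_t$. As $\partial_t\gamma_t=\rho_t\Delta\ne0$, we have $k_t=0$ for at most one $t$. Also by (A.3), $(\gamma_t\Delta)'$ is a multiple of $\Delta$. So the functions
$$\gamma_t\Delta=\frac{k_t\Delta^2}{f\,(1+tr)}$$
lie in a fixed two-dimensional space. This is impossible, because $r$ takes an interval of values, so the functions $1/(1+tr)$ are linearly independent for distinct $t$.

Suppose next that $\mathcal D|_I$ has dimension two, so that (A.5) is an equality. The displayed basis has Wronskian $\rho_t^{-3/2}$. Wronskians of two bases of one space are proportional, so $\rho_t=k_t\rho$ for positive constants $k_t$. From $\rho_t=Q'(F+t\Delta)$ we get $f_t\,\partial_t\rho_t=\Delta\rho_t'$, that is,
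$$\frac{\dot k_t}{k_t}(1+tr)=\frac{\Delta\rho'}{f\rho}.$$
Taking $t=0$ shows that the right side is constant in $x$. Taking $t\ne0$ then forces $\dot k_t=0$, and hence $\rho'=0$.

By (A.5), $\mathcal D|_I$ now consists of the affine functions. By (A.3), both $\gamma_0'$ and $(x\gamma_0)'$ are affine, so $\gamma_0$ is affine. Then $f=(1+\gamma_0')/\rho$ and $\Delta'$ are both constant. So $r=\Delta'/f$ is constant, a contradiction.

*Step 4: Conclusion.* Let $u\in M$, $b\in\mathcal B$ and $a\in\mathcal A$. Since $a\rho\Delta_b\in\mathfrak s$, we have $\int a\rho\Delta_b^2u'=0$. By Step 2 and Lemma A.1, $\Delta_b^2u'=0$ on $O$ for every $b$. Thus $u'=0$ on $O$, and by Step 3, $u$ is constant.

Hence either $N=\{0\}$ or $N=\operatorname{span}\{x-\mathbb E[X]\}$. In the latter case, (A.2) with $u=1$ and $b=0$ gives $\mathbb E[X]=\mu_G$. ∎

*Proof of Theorem 3(a):* Let $\nu\in N$, let $k(Z)$ be bounded, and put
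$$h(x)=f(x)\,\mathbb E[k(Z)\nu_x(X,Z_1)\mid X=x].$$
By Lemma 1(b), $\int\gamma h=0$ for every $\gamma\in\mathfrak g$. Lemma A.2(b) gives $h=0$. As $k$ is arbitrary, $\mathbb E[\nu_x\mid X,Z]=0$. That is, $\nu_x=0$ almost surely. ∎

Part (b) is proved in Appendix B.

*Proof of Theorem 4:* Only necessity needs proof. Note that $N$ is closed under multiplication by bounded functions of $Z_1$.

(a) Let $\nu\in N$ and let $k(Z_1)$ be bounded. Apply (3) in population $tb$ to $k\nu/(1+tb)\in N$. With $h(x)=\mathbb E[k(Z_1)\nu_x\mid X=x]$, this gives, for all small $t$,
$$\int\frac{F-G+t\Delta_b}{1+tr_b}\,h=0.$$
The coefficient of $t^{j+1}$ shows that $\int r_b^j\{\Delta_b-(F-G)r_b\}h=0$ for all $j\ge0$. Lemma A.1, applied to the polynomials in $r_b$, gives $h=0$. As $k$ is arbitrary, $\nu_x=0$ almost surely.

(b) We keep the notation $Q$ and $\rho$ from the proof of Theorem 2. Multiplying a quadruple by the positive function $\rho$ preserves nondegeneracy.

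Under (i), fix $b\in\mathcal B$ and a bounded $k(Z)$ with $\|b\|+\|k\|<\delta$. Partition the range of $Z_1$ into sets $B_1,\dots,B_n$ of probability $1/n$. For large $n$, (3) applies to the population with weights proportional to $1+b+k1\{Z_1\in B_i\}$. Its MQS direction is within $O(1/n)$ of $\gamma_b$, uniformly in $x$ and $i$.

Apply (3) in that population to $\nu1\{z_1\in B_i\}$, sum over $i$, and let $n\to\infty$. This yields $\mathbb E[(1+b+k)\gamma_b\nu_x]=0$. Varying $k$ shows that $\gamma_b\in\mathfrak g$. Now $\mathfrak g$ contains every smooth uniform limit of its elements, so it contains $\rho\Delta_{b_i}=\lim_{t\to0}(\gamma_{tb_i}-\gamma_0)/t$. Theorem 3(a) completes this case.

Under (ii), fix a cell $c$, and let $\mathcal B_c$ be the set of $b\in\mathcal B$ that vanish outside it. Put $f_c:=\mathbb P(Z_1=c)f_{X|Z_1}(\cdot|c)$ and
$$M_c:=\{\nu_x(\cdot,c):\nu\in N\}=\Big\{u\in C^\infty:\int u\Delta_b=0\text{ for all }b\in\mathcal B_c\Big\}.$$
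By (3), $\int u\gamma_b(f_c+\Delta_b')=0$ for $u\in M_c$ and small $b\in\mathcal B_c$. Differentiate at zero in two directions of $\mathcal B_c$, whose functions $\Delta_b$ we denote by $\Delta$ and $\widetilde\Delta$:
$$0=\int u\big\{Q''(F)f_c\,\Delta\widetilde\Delta+\rho(\Delta\widetilde\Delta)'\big\}=-\int\rho\Delta\widetilde\Delta\,\frac{(\omega u)'}{\omega},$$
where $\omega(x):=\exp\int_0^x Q''(F)(f-f_c)/\rho$.

Thus each $\rho\Delta_{b_i}$ belongs to the Lie algebra of all $\beta$ such that $v\mapsto\beta v'$ maps $\omega M_c$ into itself. Every $\beta$ in this algebra satisfies $\int\beta(\omega u)'\Delta_{b_i}/\omega=0$. By Lemma A.2(b), $(\omega u)'\Delta_{b_i}=0$ for each $i$, so $\omega u$ is constant. Finally, $\int u\Delta_{b_1}=0$, with $\Delta_{b_1}$ nonnegative and not identically zero, forces $u=0$. ∎

## B Construction of an Incomplete First Stage with Three Identified Rules

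This appendix proves Theorem 3(b). We build a lacunary series $\nu$ whose images under the three rules span a proper closed subspace $H$ of $L^1[0,1]$. The main work is to show that the rules preserve *all* smooth elements of $H$.

*Step 1: Operators.* Let $D=d/dx$, and let $\mathcal U$ be the algebra of differential operators generated by $1,D,xD,x^2D$. The substitution $x\mapsto1/x$ permutes the last three generators up to sign. It changes the leading coefficient $p(x)$ of an operator of order $k$ into $(-x^2)^kp(1/x)$, which must again be a polynomial. So $\deg p\le2k$.

Hence $\mathcal U=\bigoplus_{k\ge0}\mathcal E_k$, where each $\mathcal E_k$ is finite-dimensional and its nonzero elements have order exactly $k$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$. Give $\mathcal E_k$ the norm $|P|:=(\int\chi p^2)^{1/2}$, where $p$ is the coefficient of $D^k$ in $P$.

*Step 2: The series.* Let $\phi_j(s):=\sum_{m=1}^{j+1}\cos ms$. The functions $\phi_j,\phi_j',\dots,\phi_j^{(j)}$ are linearly independent. So there is a mean-zero trigonometric polynomial $\psi_j$ such that $\psi_j\phi_j^{(l)}$ has mean $1\{l=j\}$ for $0\le l\le j$.

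For numbers $2\le n_{-1}<n_0<n_1<\cdots$ to be chosen, put $a_0=1$, $a_{j+1}=n_j^2a_j$, and
$$\nu:=\sum_{j\ge0}\nu_j,\qquad \nu_j(x):=a_jn_j^{-j}\phi_j(n_jx).$$
There are increasing constants $B_j\ge1$, independent of the $n_j$, such that
$$\|D^sP\nu_j\|_\infty\le B_{\max(i,j)}\,a_jn_j^{\,i+s-j}\qquad(P\in\mathcal E_i,\ |P|=1,\ 0\le s\le5).$$
We require $n_j\ge2^jB_ja_jn_{j-1}^{\,j+5}$ for $j\geq0$. This and the definition of $a_j$ give
$$\sum_{j>m}\frac{B_ja_j}{n_j}\le n_m^{-5}\quad(m\ge0),\qquad\quad a_jn_j^{\,i-j}\le\frac{a_i}{n_{i-1}}\quad(j<i).\tag{B.1}$$
In particular, $\nu\in C^\infty$.

*Step 3: Estimates.* A *test function of level $k$* is $\varphi_k(x)=\chi(x)\widetilde p(x)\psi_k(n_kx)$, where $\widetilde p$ is the leading coefficient of an element of $\mathcal E_k$ of norm one. Below, $C_k\ge1$ are increasing constants independent of the $n_j$. We have $\|\varphi_k\|_\infty\le C_k$ and $\|\varphi_k'\|_\infty\le C_kn_k$. Integration by parts gives
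$$\Big|\int\varphi_kv\Big|\le C_kn_k^{-s}\|v\|_{C^s}\qquad(s\le5).\tag{B.2}$$
For $P\in\mathcal E_i$ with $|P|=1$ and leading coefficient $p$, and for $\varphi\in C^1$, we claim that
$$\|P\nu\|_{C^1}\le C_ia_{i+1},\tag{B.3}$$
$$\Big|\int\varphi P\nu\Big|\le C_ia_i\Big(\frac{\|\varphi\|_\infty}{n_{i-1}}+\frac{\|\varphi'\|_\infty}{n_i}\Big),\tag{B.4}$$
$$\Big|\int\varphi_kP\nu-1\{i=k\}\,a_k\int\chi\widetilde pp\Big|\le C_kn_k^{-4}\qquad(i\le k).\tag{B.5}$$

Bound (B.3) follows from (B.1), as do the contributions of $\nu_j$, $j\ne i$, to (B.4). If $P=\sum_lp_lD^l$, then
$$P\nu_j=a_j\sum_{l\le i}p_l(x)\,n_j^{\,l-j}\phi_j^{(l)}(n_jx).\tag{B.6}$$
Each $\phi_i^{(l)}$ has mean zero, so one integration by parts bounds the contribution of $\nu_i$ to (B.4).

In (B.5), the terms $j>k$ are bounded by (B.1). For $j<k$, use (B.2) with $s=5$, together with $a_jn_j^{k+5}\le n_k$. For $j=k$, use (B.6) and split each $\psi_k\phi_k^{(l)}$ into its mean and a mean-zero part. The means give the main term. After five integrations by parts, the rest is at most a constant times $a_kn_k^{-5}\le n_k^{-4}$.

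Put $\theta_i:=2C_i^2/n_{i-1}$. We now choose the $n_j$ successively, so large that in addition
$$\sum_iC_i\theta_i\le\frac1{16},\qquad (k+1)C_k^2\le n_k\quad(k\ge0).$$

*Step 4: Expansions.* Let $u=\sum_iP_i\nu$ be a finite sum with $P_i\in\mathcal E_i$, and put $c_i:=a_i|P_i|$. Let $\ell_k(u)$ be the supremum of $|\int\varphi_ku|$ over test functions of level $k$.

If $P_k\ne0$, test $u$ against the $\varphi_k$ built from $P_k/|P_k|$. Use (B.5) for $i\le k$, and use (B.4) with $n_k/n_i\le1/n_{i-1}$ for $i>k$. This gives
$$c_k\le\ell_k(u)+C_kn_k^{-4}\sum_{i\le k}c_i+\sum_{i>k}\theta_ic_i,\tag{B.7}$$
which is trivial if $P_k=0$. Since $\ell_k(u)\le C_k\|u\|_1$, the number $m=\max_kc_k/C_k$ satisfies $m\le\|u\|_1+m/8+m/16$. Therefore
$$c_k\le2C_k\|u\|_1.\tag{B.8}$$
In particular, $\nu\ne0$, and the $P_k$ are well-defined continuous linear functions of $u$.

Let $H$ be the closure of $\mathcal U\nu$ in $L^1[0,1]$. The maps $u\mapsto P_k$ extend to $H$, and (B.7) and (B.8) persist because $\sum C_i\theta_i<\infty$. By (B.4) and (B.8),
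$$\Big|\int\varphi P_i\nu\Big|\le2\theta_i\|\varphi\|_{C^1}\|u\|_1.$$
Hence, by continuity, every $u\in H$ satisfies
$$\int\varphi u=\sum_i\int\varphi P_i\nu\quad(\varphi\in C^1),\qquad\quad\Big|\int u\Big|\le\frac18\|u\|_1.\tag{B.9}$$

*Step 5: Invariance.* Let $u\in H\cap C^\infty$, and put $A:=\|u\|_{C^4}+2\|u\|_1$. By (B.2), (B.7) and (B.8),
$$c_k\le An_k^{-3}+\sum_{i>k}\theta_ic_i.$$
The last sum is at most $\|u\|_1/8$, so $m_k:=\sup_{i\ge k}c_i$ is finite. It satisfies $m_k\le An_k^{-3}+m_k/16$, whence $c_k\le2An_k^{-3}$. By (B.3),
$$\sum_k\|P_k\nu\|_{C^1}\le\sum_kC_kn_k^2c_k\le2A\sum_k\frac{C_k}{n_k}<\infty.$$
So $\sum_kP_k\nu$ converges in $C^1$, and by (B.9) its sum is $u$. For $\gamma\in\{1,x,x^2\}$, each $\gamma DP_k\nu$ lies in $\mathcal U\nu$. Hence $\gamma u'\in H\cap C^\infty$.

*Step 6: The first stage.* By (B.9) and the Hahn–Banach theorem, there is $e\in L^\infty$ with $\|e\|_\infty\le1/8$ such that $1-e$ annihilates $H$. Since $L^1$ is separable, the unit ball of the annihilator of $H$ contains a weak-star dense sequence $e_0=0,e_1,e_2,\dots$. Let $Z$ have full support on the nonnegative integers, and let
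$$f_{X|Z}(x|z)\ \propto\ 1-e(x)+e_z(x)/2.$$
These densities lie between $3/13$ and $13/3$. Assumption 1 holds with, for example, $Y=X+\epsilon$ and $\epsilon$ an independent standard normal variable.

A function in $L^1$ is annihilated by all these densities if and only if it lies in $H$. So $N=H\cap C^\infty$, which contains $\nu\ne0$, and the first stage is incomplete. By Step 5, $1,x,x^2\in\mathfrak g$. If $\mathfrak g$ contained an analytic $\gamma$ outside their span, then $(1,x,x^2,\gamma)$ would be nondegenerate, contradicting Theorem 3(a). ∎
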